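\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\de}{\,\mathrm{d}}
\newcommand{\leqc}{\leq_{c}}
\newcommand{\Id}{\mathsf{Id}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\AW}{\mathcal{AW}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Rem}{\mathcal{R}}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title[Smoothing restores stability]{Smoothing restores the stability of martingale optimal transport in dimension $\boldsymbol{d\geq 2}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Br\"uckerhoff and Juillet showed that in dimension $d\geq 2$ martingale optimal transport does not depend continuously on the marginals. We ask whether this instability survives when both marginals are convolved with the same Gaussian. Such a convolution leaves the difference of the covariances unchanged, and the transport may remain confined to parallel lines. We prove that it nevertheless restores stability, in every dimension, for every positive variance and at every compactly supported pair in convex order. No irreducibility is assumed, and any positive log-concave density may replace the Gaussian. Compact support cannot be replaced by a moment of any given order. Gaussian smoothing at scale $\sigma$ also restores the martingale Wasserstein inequality on a ball of radius $R$. The best constant grows like $\sqrt{R/\sigma}$, up to a logarithmic factor.
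\end{abstract}

\maketitle

\section{Introduction}

Let $\mathcal P_1(\R^d)$ be the space of probability measures on $\R^d$ with finite first moment, equipped with the Wasserstein distance $\W_1$ of the Euclidean norm $|\cdot|$. We write $\mu\leqc\nu$ if $\int f\de\mu\leq\int f\de\nu$ for every convex $f:\R^d\to\R$. A coupling $\pi(\mathrm dx,\mathrm dy)=\mu(\mathrm dx)\pi_x(\mathrm dy)$ of $\mu$ and $\nu$ is a martingale coupling if $\pi_x$ has barycentre $x$ for $\mu$-a.e.\ $x$. By Strassen's theorem \cite{St65}, the set $\Pi_M(\mu,\nu)$ of these couplings is nonempty exactly when $\mu\leqc\nu$. For such a pair we consider
\begin{equation}\label{eq:MOT}\tag{MOT}
V^M_c(\mu,\nu)=\inf_{\pi\in\Pi_M(\mu,\nu)}\int c(x,y)\de\pi(x,y).
\end{equation}
Cost functions are always continuous and satisfy $|c(x,y)|\leq C(1+|x|+|y|)$. The value for the cost $|y-x|$ is denoted by $\M_1(\mu,\nu)$. We compare couplings in the adapted Wasserstein distance
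\[
\AW_1(\pi,\bar\pi)=\inf_\chi\int\big(|x-\bar x|+\W_1(\pi_x,\bar\pi_{\bar x})\big)\de\chi(x,\bar x),
\]
where $\chi$ runs through the couplings of the two first marginals. Convergence in $\AW_1$ implies weak convergence.

\subsection*{Instability in $\boldsymbol{d\geq 2}$}

Suppose that $\mu_n\leqc\nu_n$, and that $\mu_n\to\mu$ and $\nu_n\to\nu$ in $\W_1$. Following \cite{BrJu22}, we distinguish three properties of such a sequence.
\begin{itemize}
\item[(S1)] For every cost, the weak accumulation points of minimizers of \eqref{eq:MOT} for $(\mu_n,\nu_n)$ are minimizers for $(\mu,\nu)$.
\item[(S2)] For every cost, $V_c^M(\mu_n,\nu_n)\to V_c^M(\mu,\nu)$.
\item[(S3)] Every $\pi\in\Pi_M(\mu,\nu)$ is a weak limit of couplings $\pi_n\in\Pi_M(\mu_n,\nu_n)$.
\end{itemize}
On the line they always hold. The first two are due to Backhoff-Veraguas and Pammer \cite{BaPa22} and to Wiesel \cite{Wi23}. Beiglb\"ock, Jourdain, Margheriti and Pammer \cite{BJMP22} proved the third, with convergence in $\AW_1$. On the line one also has the martingale Wasserstein inequality of Jourdain and Margheriti \cite{JoMa20},
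\begin{equation}\label{eq:MWI}\tag{MWI}
\M_1(\mu,\nu)\leq C\,\W_1(\mu,\nu),
\end{equation}
with $C=2$.

Br\"uckerhoff and Juillet \cite{BrJu22} showed that all four statements fail in the plane. They start from a row of Dirac masses and apply one step of a random walk whose direction is almost parallel to the row. The martingale coupling is then unique, but uniqueness is lost when the two directions coincide. They also observed that the example survives if the masses are spread over parallelograms, or if both marginals are mixed with a Gaussian. Beiglb\"ock, Hasenbichler and Pammer \cite{BHP26} recently found a second mechanism: the Jensen gap of a non-integrable convex function can depend on the coupling. As a result, (S3) can fail even for irreducible pairs which are supported in a common compact set and converge in total variation.

The positive results that we know in higher dimension assume a strong form of irreducibility, and that $\nu$ is not carried by a hyperplane. Ercan \cite[Theorem 1.10]{Er26} obtains (S3) in the adapted distance if $\mu$ is compactly supported and some martingale coupling dominates a positive multiple of $\mu\otimes\nu$. Mattesini and Wiesel \cite{MaWi26} obtain (S2) and (S3), as well as rates, if there are martingale couplings whose densities with respect to $\mu_n\otimes\nu_n$ are uniformly bounded above and away from zero. See also \cite[Proposition 2.6]{BHP26} for stretched Brownian motion.

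\subsection*{Stability after smoothing}

One variation of the example is not considered in \cite{BrJu22}: adding independent noise. If $k$ is a probability density with finite first moment, then $\mu\leqc\nu$ implies $\mu*k\leqc\nu*k$. This is the simplest way to regularize data without destroying the convex order, and it leads to our question.
\begin{center}
\emph{Is \eqref{eq:MOT} between $\mu*k$ and $\nu*k$ stable with respect to $(\mu,\nu)$?}
\end{center}

There is reason for doubt. Since the noise is the same on both sides, the difference of the covariance matrices does not change. In the example of \cite{BrJu22} this difference has rank one. After smoothing, all martingale couplings are therefore still confined to parallel lines, and these lines still rotate with $n$. In fact the smoothed limit pair is itself a point of instability of \eqref{eq:MOT}, see Remark \ref{rem:variations}. The answer is nevertheless positive.

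\begin{theorem}\label{thm:stability}
Let $d\geq1$ and let $k:\R^d\to(0,\infty)$ be a log-concave probability density, for instance a Gaussian one. Let $\mu_n\leqc\nu_n$ be pairs in $\mathcal P_1(\R^d)$ which converge in $\W_1$ to a compactly supported pair $(\mu,\nu)$. Then for every $\pi\in\Pi_M(\mu*k,\nu*k)$ there are $\pi_n\in\Pi_M(\mu_n*k,\nu_n*k)$ with
\[
\lim_{n\to\infty}\AW_1(\pi_n,\pi)=0.
\]
In particular, the sequence $(\mu_n*k,\nu_n*k)_n$ satisfies {\rm(S1)}, {\rm(S2)} and {\rm(S3)}.
\end{theorem}

Thus arbitrarily weak noise removes the discrete counterexample of \cite{BrJu22} as well as the counterexample of \cite{BHP26}. By compactness, $V^M_c(\mu*k,\nu*k)$ is uniformly continuous on the set of \emph{all} pairs in convex order supported in a given ball. The positive results quoted above do not apply to any smoothed pair, because their hypotheses force the first marginal to have bounded support.

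Some assumption on the tails of $\nu$ is needed, since the mechanism of \cite{BHP26} can be moved to infinity, where the noise is negligible.

\begin{proposition}\label{prop:tails}
Let $d\geq2$, $p\in[1,\infty)$, and let $k$ be as in Theorem \ref{thm:stability}. There are finitely supported pairs $\mu_n\leqc\nu_n$, converging in the $p$-Wasserstein distance to a pair with finite $p$-th moments, such that $(\mu_n*k,\nu_n*k)_n$ satisfies none of {\rm(S1)}, {\rm(S2)} and {\rm(S3)}.
\end{proposition}

Smoothing also restores \eqref{eq:MWI}. Let $\gamma_\sigma$ be the centred Gaussian density with covariance $\sigma^2\Id$.

\begin{theorem}\label{thm:MWI}
Let $R,\sigma>0$ and $r=2+R/\sigma$. For all $\mu\leqc\nu$ supported in a ball of radius $R$ in $\R^d$,
\begin{align}
\M_1(\mu*\gamma_\sigma,\nu*\gamma_\sigma)&\leq\sqrt{R/\sigma}\;\W_1(\mu,\nu),\label{eq:MWI1}\\
\M_1(\mu*\gamma_\sigma,\nu*\gamma_\sigma)&\leq C_d\,\sqrt r\,(\log r)^{1/4}\;\W_1(\mu*\gamma_\sigma,\nu*\gamma_\sigma),\label{eq:MWI2}
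\end{align}
where $C_d$ depends only on $d$. If $d\geq2$ and $R\geq4\sigma$, neither inequality holds with a factor smaller than $\frac1{31}\sqrt{R/\sigma}$ in front of $\W_1$.
\end{theorem}

The lower bound comes from an affine image of the example in \cite{BrJu22}. That example is therefore extremal for \eqref{eq:MWI1}, up to a universal constant, in every dimension $d\geq2$.

\begin{remark}
Gaussian smoothing is a familiar regularization of classical transport \cite{GoGr20}. Adding the same noise to both coordinates of a martingale is used in \cite{HuTr19,BWZZ24} for other purposes. The regularized Kellerer theorem of \cite{PRS22} uses noise whose variance increases with time, which makes the convex order strict.

As in the one-dimensional proof of \cite{BJMP22}, we contract a compactly supported part of $\pi$ and complete it by Strassen's theorem. In place of potential functions we use a matrix field which is a one-step version of the smoothed diffusion coefficients in \cite{HuTr19,PRS22}. The new steps are Lemma \ref{lem:slice}, which controls convex functions at infinity, and Lemma \ref{lem:tilt}, which deals with the rotating lines.
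\end{remark}

\section{Proofs}

We write $B_r$ for the closed centred ball of radius $r$ in the space at hand, and $T_\#\mu$ for a push-forward. Symmetric matrices are compared as quadratic forms, and $A:A'=\operatorname{tr}(AA')$.

A \emph{martingale measure} $\eta$ is a nonnegative multiple of a martingale coupling. Its marginals are denoted by $\eta^1$ and $\eta^2$. For a finite convex function $f$ and a Borel selection $\nabla f$ of its subdifferential, put
\[
\Rem_f(x,y)=f(y)-f(x)-\nabla f(x)\cdot(y-x)\geq0,\qquad J_\eta(f)=\int\Rem_f\de\eta .
\]
The \emph{Jensen gap} $J_\eta(f)$ does not depend on the selection and increases with $\eta$. It equals $\int f\de(\eta^2-\eta^1)$ whenever $f\in L^1(\eta^2)$. We begin with two standard facts.

\begin{lemma}\label{lem:standard}
Let $\alpha,\beta\in\mathcal P_1(\R^d)$.
\begin{itemize}
\item[(i)] Let $\eta$ be a martingale measure with $\eta^1\leq\alpha$ and $\eta^2\leq\beta$. If $J_\eta(f)\leq\int f\de(\beta-\alpha)$ for all smooth convex Lipschitz functions $f$, then there is $\pi\in\Pi_M(\alpha,\beta)$ with $\pi\geq\eta$.
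\item[(ii)] For $\pi\in\Pi_M(\alpha,\beta)$ and $t>0$ there is a compactly supported martingale measure $\eta\leq\pi$ of mass greater than $1-t$.
\end{itemize}
\end{lemma}

\begin{proof}
Item (i): The positive measures $\alpha-\eta^1$ and $\beta-\eta^2$ have the same mass and are ordered on smooth convex Lipschitz functions. By approximation they are in convex order. Add to $\eta$ a martingale measure between them.

Item (ii): Let $\varphi(u)=u/(1+|u|)$ and
\[
G_r(x)=\int_{B_r}(y-x)\varphi(y-x)^\top\de\pi_x(y),\qquad m_r(x)=\int_{B_r}(y-x)\de\pi_x(y).
\]
For $\alpha$-a.e.\ $x$, the positive semidefinite matrices $G_r(x)$ increase to a finite limit, so their range is eventually constant. Moreover, $m_r(x)$ lies in the range of $G_r(x)$ and tends to $0$. Hence $q_r(x):=G_r(x)^+m_r(x)\to0$, where $G^+$ is the pseudoinverse. The weight
\[
\omega_r(x,y)=\mathbf 1_{\{|x|\leq r,\ |y|\leq r,\ |q_r(x)|\leq1\}}\,\frac{1-q_r(x)\cdot\varphi(y-x)}{1+|q_r(x)|}
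\]
takes values in $[0,1]$, tends to $1$ $\pi$-a.e., and satisfies $\int\omega_r(x,y)(y-x)\de\pi_x(y)=0$. Take $\eta=\omega_r\pi$ with $r$ large.
\end{proof}

We now fix the data of Theorem \ref{thm:stability}. Write $k=e^{-U}$. The function $U$ is finite and convex, hence locally Lipschitz. As $k$ is integrable, $U(z)\geq c|z|-C$ for some $c,C>0$. Let $a,b,a_n,b_n$ be the densities of $\mu*k$, $\nu*k$, $\mu_n*k$, $\nu_n*k$. They are continuous and positive, and $a_n\to a$, $b_n\to b$ locally uniformly.

It suffices to prove the theorem along a subsequence of any given subsequence. We may therefore assume that there are $\rho_n\in\Pi_M(\mu_n,\nu_n)$ converging weakly to some $\rho\in\Pi_M(\mu,\nu)$. Fix a compactly supported continuous function $\zeta:\R^{2d}\to[0,1]$ which equals $1$ on $\supp\rho$, and set
\[
S_n(z)=\int\!\!\int_0^1(1-\tau)\,k\big(z-x-\tau(y-x)\big)\,(y-x)(y-x)^\top\de\tau\;\zeta(x,y)\de\rho_n(x,y).
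\]
Define $S=S_\infty$ in the same way from $\rho$. Then $S_n\to S$ locally uniformly. For smooth convex Lipschitz $f$, the martingale property of $\rho_n$ and Taylor's formula give
\begin{equation}\label{eq:gap}
\int f\,(b_n-a_n)\de z=\iint\Rem_f(x+u,y+u)\,k(u)\de u\de\rho_n(x,y)\geq\int\nabla^2f:S_n\de z .
\end{equation}
Since $U$ is locally Lipschitz, for every compact set there is a constant $C$ such that
\begin{equation}\label{eq:harnack}
S_n(z)\geq e^{-C|z-\bar z|}\,S_n(\bar z)\qquad\text{for all $z,\bar z$ in this set and all $n\leq\infty$.}
\end{equation}

Let $\Sigma=\int zz^\top\de(\nu-\mu)(z)$. After a rotation, its range is $\R^m\times\{0\}$ with $0\leq m\leq d$. We write points of $\R^m\times\R^{d-m}$ as $z=(v,w)$ or $x=(x',x'')$. If $m=d$, Lebesgue measure on $\R^{0}$ is the unit mass. Under $\rho$, and under every element of $\Pi_M(\mu*k,\nu*k)$, the increment $y-x$ has covariance $\Sigma$. Hence $y''=x''$ almost surely. Consequently $S(v,w)$ vanishes outside its upper left $m\times m$ block $A(v,w)$, and this block is positive definite.

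In the next two lemmas we assume $m\geq1$. The first one works on a single slice $\R^m\times\{w\}$. The important point is that the integral in \eqref{eq:slice} extends over a fixed ball.

\begin{lemma}\label{lem:slice}
Let $r>0$ and $t\in(0,1)$. For every $\kappa<1$ sufficiently close to $1$ there is $M>0$ with the following property. Let $|w|\leq r$, and let $\eta$ be a martingale measure on $\R^m\times\R^m$ which is supported in $B_r\times B_r$ and dominated by a martingale measure with marginal densities $a(\cdot,w)$ and $b(\cdot,w)$. Then every smooth convex $g:\R^m\to\R$ satisfies
\begin{equation}\label{eq:slice}
(1-t)\,J_\eta\big(g(\kappa\,\cdot)\big)\leq\int_{B_M}\nabla^2g(v):A(v,w)\de v .
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be the convex hull of $\supp\nu$. For $p\in P$ and $\kappa\in(0,1)$ we have
\[
(\kappa v,w)-p=\kappa\big((v,w)-p\big)+(1-\kappa)\big((0,w)-p\big).
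\]
By convexity, $U((\kappa v,w)-p)\leq U((v,w)-p)+C_0(1-\kappa)$, where $C_0$ depends only on $U$, $P$ and $r$. Therefore
\begin{equation}\label{eq:contract}
A(v,w)\leq e^{C_0(1-\kappa)}A(\kappa v,w).
\end{equation}
Fix any $\kappa$ with $\kappa^{2-m}e^{C_0(1-\kappa)}<(1-t)^{-1}$, and put $\theta=\sqrt\kappa$. From $U(\tau z+q)\leq\tau U(z)+(1-\tau)U(q/(1-\tau))$ we obtain, for $q$ in any fixed bounded set,
\begin{equation}\label{eq:absorb}
U(\tau z+q)\leq\theta\,U(z)+C\qquad\text{for all }z\in\R^d,\ \tau\in[0,\theta].
\end{equation}

Let $s$ be so large that the compact convex set $Q=\{v:U(\theta v,0)\leq s\}$ contains $B_r$, and let $M=2+\max_Q|v|$. Denote the right-hand side of \eqref{eq:slice} by $E$. Below, $c$ and $C$ are positive constants independent of $s,w,\eta$ and $g$. Subtracting a linear function, we assume $\nabla g(0)=0$.

We first bound the gradient of $h:=g(\kappa\,\cdot)$ on $Q$. The oscillation of $\nabla g$ on a unit ball is at most $C$ times the integral of $\Delta g$ over the concentric ball of radius $2$. Indeed, $|\nabla^2g|\leq\Delta g$, so by Poincar\'e's inequality this integral controls the $L^1$ distance from $g$ to some affine function on the larger ball. The $L^1$ norm of a convex function on the larger ball in turn controls its gradient on the smaller one \cite[Section 6.3]{EvGa15}. Covering the segment $[0,\kappa v]$ by unit balls with centres at unit spacing, we get
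\[
|\nabla g(\kappa v)|\leq C\int_{[0,\kappa v]+B_2}\Delta g .
\]
Let $v\in Q$ and $u\in[0,\kappa v]+B_2\subset B_M$. By \eqref{eq:absorb} with $z=(\theta v,0)$, we have $k((u,w)-p)\geq ce^{-\theta s}$ for all $p\in P$. Hence $A(u,w)\geq ce^{-\theta s}\Id$, and
\[
|\nabla h|\leq Ce^{\theta s}E\qquad\text{on }Q.
\]

Let $\tilde h$ be the supremum of the tangent planes of $h$ at the points of $Q$. It is convex, has Lipschitz constant at most $Ce^{\theta s}E$, and equals $h$ on $Q$. We select $\nabla\tilde h=\nabla h$ on $Q$. The assumption on $\eta$ and the martingale property of $\rho$ yield
\begin{align*}
J_\eta(h)=J_\eta(\tilde h)&\leq\int\tilde h(v)\big(b(v,w)-a(v,w)\big)\de v\\
&=\iint\Rem_{\tilde h}(x'+u,y'+u)\,k(u,w-x'')\de u\de\rho(x,y).
\end{align*}
We split the last integral in two. By Taylor's formula, the convexity of $Q$ and \eqref{eq:contract}, the part where both $x'+u$ and $y'+u$ lie in $Q$ is at most
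\[
\int_Q\nabla^2h(v):A(v,w)\de v\leq\kappa^{2-m}e^{C_0(1-\kappa)}E .
\]
On the other part, \eqref{eq:absorb} gives $s\leq\theta U(u,w-x'')+C$, so that
\[
k(u,w-x'')\leq Ce^{-s}e^{-(1-\theta)U(u,w-x'')}\leq Ce^{-s}e^{-c|u|}.
\]
Since $\Rem_{\tilde h}(x'+u,y'+u)\leq Ce^{\theta s}E\,|y-x|$, this part is at most $Ce^{-(1-\theta)s}E$. For $s$ large enough, the sum of the two bounds is at most $E/(1-t)$.
\end{proof}

For finite $n$, the slices $\R^m\times\{w\}$ may be the wrong ones. A convex function with $\int\nabla^2f:S_n\leq1$ can have very large second derivatives across the slices, so the off-diagonal block of $S_n$ cannot be neglected, although it tends to zero. We tilt the slices until this block has mean zero, and then integrate by parts.

\begin{lemma}\label{lem:tilt}
Let $M>0$ and $t\in(0,1)$. Let $O\subset\R^{d-m}$ be nonempty, open and bounded, and let $K\subset O$ be compact. Assume that
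\begin{equation}\label{eq:window}
S_n(v,w)\geq(1-t)S_n(v,\bar w)\qquad\text{for all }v\in B_M,\ w,\bar w\in O,\ n\leq\infty.
\end{equation}
Then there are linear maps $L_n:\R^m\to\R^{d-m}$ with $L_n\to0$, and an index $n_0$, such that the following holds. For all $n\geq n_0$ and all smooth convex $f:\R^d\to\R$, the function $g(v,w)=f(v,w+L_nv)$ satisfies
\begin{equation}\label{eq:tilt}
(1-t)^3\int_{B_M\times K}\nabla_v^2g:A\leq\int_{B_M\times O}\nabla^2f:S_n .
\end{equation}
\end{lemma}

\begin{proof}
Fix $w_0\in O$ and put $T_n(v)=S_n(v,w_0)$. Let $A_n(v)$ be the upper left block of $T_n(v)$, and $N_n(v)$ the lower left block. Uniformly on $B_M$, we have $A_n\to A(\cdot,w_0)$ and $N_n\to0$. For large $n$ define
\[
L_n=\Big(\int_{B_M}N_n\Big)\Big(\int_{B_M}A_n\Big)^{-1},\qquad\Phi_n(v,w)=(v,w+L_nv),\qquad\tilde T_n=\Phi_n^{-1}T_n\Phi_n^{-\top}.
\]
Then $L_n\to0$. The matrix $\tilde T_n(v)$ is positive semidefinite. Its upper left block is still $A_n(v)$, and its lower left block $\tilde N_n=N_n-L_nA_n$ satisfies
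\begin{equation}\label{eq:meanzero}
\int_{B_M}\tilde N_n=0,\qquad\sup_{B_M}|\tilde N_n|\to0 .
\end{equation}

Choose $\chi\in C_c^\infty(O)$ with $0\leq\chi\leq1$ and $\chi=1$ on $K$, and let $K'=\supp\chi$. Denote the right-hand side of \eqref{eq:tilt} by $E$. All constants below are independent of $n$ and $f$, and all terms $o(1)$ are uniform in $f$. For large $n$, the volume preserving map $\Phi_n$ sends $B_M\times K'$ into $B_M\times O$. Hence \eqref{eq:window} and the chain rule give
\begin{equation}\label{eq:sheared}
(1-t)\int_{B_M\times K'}\nabla^2g(v,w):\tilde T_n(v)\de v\de w\leq E .
\end{equation}
By \eqref{eq:harnack}, $\tilde T_n(v)\geq c\int_{B_M}\tilde T_n$ for $v\in B_M$. By \eqref{eq:meanzero}, the matrix on the right is block diagonal, and its upper left block converges to a positive definite matrix. Thus, for large $n$, $\tilde T_n(v)$ dominates a fixed positive multiple of the projection onto $\R^m\times\{0\}$. With \eqref{eq:sheared} we obtain
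\begin{equation}\label{eq:laplace}
\int_{B_M\times K'}|\nabla^2_vg|\leq\int_{B_M\times K'}\Delta_vg\leq CE .
\end{equation}

To treat the mixed derivatives, set $G_{ij}(v)=\int\partial_{w_i}\partial_{v_j}g(v,w)\,\chi(w)\de w$. Integration by parts in $w$ gives
\[
\nabla G_{ij}(v)=-\int\nabla_v\partial_{v_j}g(v,w)\,\partial_i\chi(w)\de w .
\]
Only second derivatives along the slices appear here. By \eqref{eq:laplace} and Poincar\'e's inequality, $\int_{B_M}|G_{ij}-\bar G_{ij}|\leq CE$, where $\bar G_{ij}$ is the mean of $G_{ij}$ over $B_M$. Now \eqref{eq:meanzero} yields
\[
\Big|\int_{B_M}G_{ij}\,(\tilde N_n)_{ij}\Big|=\Big|\int_{B_M}(G_{ij}-\bar G_{ij})\,(\tilde N_n)_{ij}\Big|\leq o(1)\,E .
\]
So the off-diagonal blocks contribute $o(1)E$ to $\int_{B_M\times K'}\chi\,\nabla^2g:\tilde T_n$. The lower right block contributes a nonnegative amount. Using \eqref{eq:laplace} to replace $A_n$ by its limit, and then \eqref{eq:sheared}, we find
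\[
\int_{B_M\times K'}\chi(w)\,\nabla_v^2g(v,w):A(v,w_0)\de v\de w\leq\Big(\frac1{1-t}+o(1)\Big)E\leq\frac{E}{(1-t)^2}
\]
for large $n$. Finally, $A(v,w_0)\geq(1-t)A(v,w)$ by \eqref{eq:window}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stability}]
Let $\pi\in\Pi_M(\mu*k,\nu*k)$ and $t\in(0,1)$. By Lemma \ref{lem:standard}(ii) there is a martingale measure $\eta\leq\pi$ of mass greater than $1-t$, supported in some $B_r\times B_r$.

\emph{Step 1: Moving $\eta$.} Suppose $m\geq1$. Choose $\kappa$ and $M$ as in Lemma \ref{lem:slice}, with $\kappa$ so close to $1$ that $(1-\kappa)r<t$ and
\begin{equation}\label{eq:densities}
(1-t)\kappa^{-m}a(v,w)<a(\kappa v,w),\qquad(1-t)\kappa^{-m}b(v,w)<b(\kappa v,w)\qquad\text{on }B_r .
\end{equation}
Cover the ball $B_r\subset\R^{d-m}$, up to a null set, by finitely many disjoint open cubes $O_j$. By \eqref{eq:harnack} we can take them so small that each satisfies \eqref{eq:window}. Since $\eta^1$ is absolutely continuous, there are compact sets $K_j\subset O_j$ such that the restriction of $\eta$ to $\{x''\in\bigcup_jK_j\}$ still has mass greater than $1-t$. This restriction is a martingale measure, and we call it $\eta$ again.

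Let $L_{n,j}$ be the maps given by Lemma \ref{lem:tilt} for $K_j\subset O_j$. On $\Omega=B_r\cap(\R^m\times\bigcup_jK_j)$ define
\[
\Psi_n(v,w)=(\kappa v,\;w+\kappa L_{n,j}v)\quad\text{for }w\in K_j,\qquad\text{and put}\quad\eta_n=(1-t)^4(\Psi_n\otimes\Psi_n)_\#\eta .
\]
Since $\Psi_n$ is affine on each slice and $\eta$ moves mass only within slices, $\eta_n$ is a martingale measure. For large $n$ we have $|\Psi_n-\Id|\leq t$, and $\Psi_n$ maps the part of $\Omega$ over $K_j$ into $\R^m\times O_j$. It is then injective, with Jacobian $\kappa^m$. As $a_n\circ\Psi_n$ and $b_n\circ\Psi_n$ converge uniformly on $\Omega$ to $a(\kappa v,w)$ and $b(\kappa v,w)$, it follows from \eqref{eq:densities} that
\begin{equation}\label{eq:dominated}
\eta_n^1\leq\mu_n*k\quad\text{and}\quad\eta_n^2\leq\nu_n*k\qquad\text{for large }n.
\end{equation}

\emph{Step 2: Completing $\eta_n$.} Disintegrate $\pi=\int\pi^w\de w$ and $\eta=\int\eta^w\de w$ with respect to $w=x''=y''$. For a.e.\ $w$, $\eta^w\leq\pi^w$ are martingale measures on $\R^m\times\R^m$, and $\pi^w$ has marginal densities $a(\cdot,w)$ and $b(\cdot,w)$. Moreover, $\eta^w$ is supported in $B_r\times B_r$ and vanishes for $|w|>r$. Let $f$ be smooth, convex and Lipschitz, and put $g_j(v,w)=f(v,w+L_{n,j}v)$. For $n$ beyond an index independent of $f$, the inequalities \eqref{eq:slice}, \eqref{eq:tilt} and \eqref{eq:gap} give
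\begin{align*}
J_{\eta_n}(f)&=(1-t)^4\sum_j\int_{K_j}J_{\eta^w}\big(g_j(\kappa\,\cdot,w)\big)\de w\leq(1-t)^3\sum_j\int_{B_M\times K_j}\nabla_v^2g_j:A\\
&\leq\sum_j\int_{B_M\times O_j}\nabla^2f:S_n\leq\int f\,(b_n-a_n)\de z .
\end{align*}
By Lemma \ref{lem:standard}(i) there is $\pi_n\in\Pi_M(\mu_n*k,\nu_n*k)$ with $\pi_n\geq\eta_n$.

If $m=0$, we take $\Omega=B_r$ and $\Psi_n=\Id$. Then \eqref{eq:dominated} still holds, and $J_{\eta_n}=0$ because $\eta$ lives on the diagonal. So $\pi_n$ exists in this case too.

\emph{Step 3: The adapted distance.} Let $\alpha=(1-t)^4\eta^1$. Both $\alpha$ and $\eta_n^1=(\Psi_n)_\#\alpha$ have mass at least $1-5t$. Let $q\leq1$ and $q_n\leq1$ be their densities with respect to $\mu*k$ and $\mu_n*k$. Since $\Psi_n$ is injective, for $\alpha$-a.e.\ $x$ we have
\[
\pi_x\geq q(x)\,\eta_x,\qquad(\pi_n)_{\Psi_n(x)}\geq q_n(\Psi_n(x))\,(\Psi_n)_\#\eta_x .
\]
Take a coupling $(X,\bar X)$ of $\mu*k$ and $\mu_n*k$ whose law dominates $(\Id,\Psi_n)_\#\alpha$. Given $(X,\bar X)$, we can then couple $Y\sim\pi_X$ and $\bar Y\sim(\pi_n)_{\bar X}$ in such a way that the event $\{X,Y\in\Omega,\ \bar X=\Psi_n(X),\ \bar Y=\Psi_n(Y)\}$ has probability at least
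\[
\int\min(q,q_n\circ\Psi_n)\de\alpha\geq1-5t-\int(1-q)\de(\mu*k)-\int(1-q_n)\de(\mu_n*k)\geq1-15t .
\]
On this event, $|X-\bar X|+|Y-\bar Y|\leq2t$. The marginals converge in $\W_1$ and are thus uniformly integrable. Hence $\AW_1(\pi,\pi_n)\leq2t+\varepsilon(t)$ for large $n$, where $\varepsilon(t)$ does not depend on $n$ and tends to $0$ with $t$. Since $t$ is arbitrary, this proves the first assertion and (S3).

Every sequence of couplings in $\Pi_M(\mu_n*k,\nu_n*k)$ is relatively compact in $\W_1$, and its accumulation points belong to $\Pi_M(\mu*k,\nu*k)$. This gives $\liminf_n V_c^M(\mu_n*k,\nu_n*k)\geq V_c^M(\mu*k,\nu*k)$. Approximating a minimizer gives the matching upper bound. Hence (S2) holds, and (S1) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tails}]
As in \cite{BHP26}, we look for a convex function whose Jensen gap vanishes for one coupling but not for another. Here the first coupling must also stay far from the creases of the function, so that the noise hardly affects it. We work in $\R^2$. For $d>2$, embed the measures in $\R^2\times\{0\}$ and let $F$ below depend on the first two coordinates only.

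\emph{Step 1: A convex function.} Fix $\Lambda>2^p$ and set
\[
\ell_j(x)=\Lambda^j\big(x_1+(-1)^jx_2-2^j\big),\qquad F=\sup_{j\in\mathbb Z}\ell_j,\qquad T(x)=(2x_1,-2x_2).
\]
The function $F$ is finite and convex. Since $\ell_{j+1}\circ T=2\Lambda\ell_j$, we have $F\circ T=2\Lambda F$, so $F$ has polynomial growth. The open convex cells $\Omega_j=\operatorname{int}\{F=\ell_j\}$ satisfy $\Omega_j=T^j\Omega_0$. At the point given by
\[
x_1+x_2=4+\frac3{\Lambda^2-1},\qquad x_1-x_2=2+\frac{3\Lambda}{\Lambda^2-1},
\]
we have $\ell_0=\ell_1=\ell_2>3$. Near this point $x_1\pm x_2\in(2,5)$, so all other $\ell_j$ are at most $5/2$. The gradients $g_j=\nabla\ell_j$, $j=0,1,2$, do not lie on a line. Hence, for $0\leq i<j\leq2$, the cells $\Omega_i$ and $\Omega_j$ share an edge, whose unit direction $e_{ij}$ is orthogonal to $g_j-g_i$.

The kernel of the linear map $(P,Q)\mapsto(P\cdot e_{01},\,Q\cdot e_{12},\,(P+Q)\cdot e_{02})$ on $\R^2\times\R^2$ is spanned by $(g_1-g_0,\,g_2-g_1)$. On this kernel $|Q|=\Lambda|P|$. Thus there is $C_1>0$ such that, for all $P$ and $Q$,
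\begin{equation}\label{eq:triangle}
\Lambda|P|\leq|Q|+C_1\big(|P\cdot e_{01}|+|Q\cdot e_{12}|+|(P+Q)\cdot e_{02}|\big).
\end{equation}

\emph{Step 2: An inequality between Jensen gaps.} Let $\varepsilon=1/(4C_1)$. For each pair $0\leq i<j\leq2$ and each sign, choose $x\in\Omega_i$ and $y\in\Omega_j$ near the common edge such that $(y-x)/|y-x|$ is within $\varepsilon$ of $\pm e_{ij}$. Let $D\subset\Omega_0$ be the finite set of all the resulting points $T^{-i}x$ and $T^{-j}y$. Take a compact convex polygon $\Gamma\subset\Omega_0$ with $D$ in its interior. Let $\beta$ be the uniform law on its vertices and $z$ the barycentre of $\beta$. Consider the martingale couplings $\rho_j=\delta_{T^jz}\otimes T^j_\#\beta$, $j\geq0$.

For a smooth convex function $f$ put
\[
G_j=\nabla f(T^jz),\qquad o_j=\max_{x\in T^jD}|\nabla f(x)-G_j| .
\]
On $T^j\Gamma$, the convex function $\Rem_f(T^jz,\cdot)$ lies between $0$ and $J_{\rho_j}(f)$ times the number of vertices. The points of $T^jD$ are at distance at least $c2^j$ from the boundary of $T^j\Gamma$. Hence $o_j\leq C2^{-j}J_{\rho_j}(f)$.

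Monotonicity of $\nabla f$ at the chosen pairs of points gives
\[
|(G_j-G_i)\cdot e_{ij}|\leq\varepsilon|G_j-G_i|+o_i+o_j,\qquad0\leq i<j\leq2 .
\]
With $P=G_1-G_0$ and $Q=G_2-G_1$, inequality \eqref{eq:triangle} now yields $(\Lambda-\frac12)|P|\leq\frac32|Q|+2C_1(o_0+o_1+o_2)$. We apply this to $f\circ T^j$. Since $T$ is a similarity and $\Lambda>2$, we get
\[
|G_{j+1}-G_j|\leq\frac2\Lambda|G_{j+2}-G_{j+1}|+C(o_j+o_{j+1}+o_{j+2}),\qquad j\geq0 .
\]
If $f$ is Lipschitz, the $G_j$ are bounded, and iteration gives $|G_1-G_0|\leq C\sum_{j\geq0}(2/\Lambda)^jo_j$. Let $\bar z=(z+Tz)/2$ and $\eta=\delta_{\bar z}\otimes\frac12(\delta_z+\delta_{Tz})$. By convexity, $J_\eta(f)\leq\frac14(G_1-G_0)\cdot(Tz-z)$. So there is $c_0\in(0,1]$ such that all smooth convex Lipschitz $f$ satisfy
\begin{equation}\label{eq:chain}
c_0\,J_\eta(f)\leq\sum_{j\geq0}\Lambda^{-j}J_{\rho_j}(f).
\end{equation}
In contrast, $J_{\rho_j}(F)=0$ for all $j$, while $J_\eta(F)>0$ because $z\in\Omega_0$ and $Tz\in\Omega_1$.

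\emph{Step 3: The marginals.} For $n\leq\infty$, let $\mu_n\leqc\nu_n$ be the marginals of
\[
\frac1{Z_n}\Big(\delta_{(z,z)}+\delta_{(Tz,Tz)}+\delta_{(\bar z,\bar z)}+\sum_{j=0}^n\Lambda^{-j}\rho_j\Big),
\]
where $Z_n\in[4,5]$ is the normalizing constant. As $\Lambda>2^p$, the pair $(\mu,\nu):=(\mu_\infty,\nu_\infty)$ has finite $p$-th moments and is the $p$-Wasserstein limit of $(\mu_n,\nu_n)$. By \eqref{eq:chain} and Lemma \ref{lem:standard}(i), there is $\rho\in\Pi_M(\mu,\nu)$ with $\rho\geq\frac{c_0}5\eta$.

Let $\xi$ have density $k$. For $\sigma\in(0,1]$, let $k_\sigma$ be the density of $\sigma\xi$ and put $F_\sigma(x)=\mathbb E F(x+\sigma\xi)$. Take $(X,Y)\sim\rho$ independent of $\xi$. The law $\pi\in\Pi_M(\mu*k_\sigma,\nu*k_\sigma)$ of $(X+\sigma\xi,Y+\sigma\xi)$ satisfies
\[
J_\pi(F)\geq\tfrac{c_0}5J_\eta(F_\sigma)\longrightarrow\tfrac{c_0}5J_\eta(F)>0\qquad\text{as }\sigma\to0 .
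\]
On the other hand, $H=F-\ell_0\geq0$ vanishes near $\Gamma$ and has polynomial growth. So for some $q\geq2$ we have $H(y+u)\leq C|u|^q$ for all $y\in\Gamma$ and all $u$. Since $F-\ell_j=(2\Lambda)^jH\circ T^{-j}$, it follows that
\[
J_{\rho_j}(F_\sigma)\leq C(2\Lambda)^j(2^{-j}\sigma)^q\,\mathbb E|\xi|^q\leq C\sigma^2\Lambda^j2^{-j}.
\]
For finite $n$, the function $F$ is integrable with respect to $\nu_n*k_\sigma$. Hence \emph{every} $\pi_n\in\Pi_M(\mu_n*k_\sigma,\nu_n*k_\sigma)$ satisfies $J_{\pi_n}(F)=\int F_\sigma\de(\nu_n-\mu_n)\leq C\sigma^2$, with $C$ independent of $n$ and $\sigma$. Fix $\sigma$ so small that $\delta:=C\sigma^2<J_\pi(F)$.

Let $F'(x;\cdot)$ denote the directional derivative. The function $F(y)-F(x)-F'(x;y-x)$ is nonnegative and lower semicontinuous, and it equals $\Rem_F(x,y)$ for Lebesgue-a.e.\ $x$. By monotone convergence it has a bounded continuous minorant $\psi$ with $\int\psi\de\pi>\delta$. For the cost $c=-\psi$ and all finite $n$,
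\[
V_c^M(\mu_n*k_\sigma,\nu_n*k_\sigma)\geq-\delta>\int c\de\pi\geq V_c^M(\mu*k_\sigma,\nu*k_\sigma).
\]
This contradicts (S2). Every accumulation point of couplings $\pi_n$ has cost at least $-\delta$, so (S1) and (S3) fail too. Dilating the whole construction by $1/\sigma$ turns $k_\sigma$ into $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:MWI}]
By translation and scaling we may assume that the ball is $B_R$ and that $\sigma=1$. Write $\gamma=\gamma_1$, let $u$ be the density of $(\nu-\mu)*\gamma$, and put
\[
D=\int|x|^2\de(\nu-\mu)(x)=\int|x|^2u(x)\de x .
\]
As in \cite{Li20}, we leave the common mass of $\mu*\gamma$ and $\nu*\gamma$ at rest. The remaining measures $u^-\mathrm dx$ and $u^+\mathrm dx$ have mass $\frac12\|u\|_{L^1}$ and are in convex order. Under any martingale measure between them, $|y-x|^2$ has integral $D$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
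\M_1(\mu*\gamma,\nu*\gamma)^2\leq\tfrac12\|u\|_{L^1}D .
\end{equation}

\emph{Inequality \eqref{eq:MWI1}.} The function $|x|^2$ is $2R$-Lipschitz on $B_R$, so $D\leq2R\,\W_1(\mu,\nu)$. Moreover, $\|\gamma(\cdot-x)-\gamma(\cdot-y)\|_{L^1}\leq|x-y|$, so $\|u\|_{L^1}\leq\W_1(\mu,\nu)$. Insert both bounds in \eqref{eq:CS}.

\emph{Inequality \eqref{eq:MWI2}.} Let $W=\W_1(\mu*\gamma,\nu*\gamma)$. Constants now depend only on $d$. The function $\varphi(x)=(r^2+|x|^2)^{1/2}$ is convex and $1$-Lipschitz, and $\nabla^2\varphi\geq(3r)^{-1}\Id$ on $B_r=B_R+B_2$. Hence $\nabla^2(\varphi*\gamma)\geq(c/r)\Id$ on $B_R$. Taylor's formula along a martingale coupling of $\mu$ and $\nu$ gives
\begin{equation}\label{eq:variance}
D\leq Cr\int\varphi*\gamma\de(\nu-\mu)\leq CrW .
\end{equation}
Let $\psi$ be a Schwartz function whose Fourier transform equals $1$ on $B_1$. For $\lambda\geq1$ put $\psi_\lambda=\lambda^d\psi(\lambda\,\cdot)$ and $h=\gamma-\gamma*\psi_\lambda$, so that $u=u*\psi_\lambda+(\nu-\mu)*h$. The first term has $L^1$ norm at most $\|\nabla\psi_\lambda\|_{L^1}W=C\lambda W$. By Taylor's formula along a martingale coupling, the second has $L^1$ norm at most $\frac12D\|\nabla^2h\|_{L^1}$. The Fourier transform $\hat h(\xi)=(1-\hat\psi(\xi/\lambda))e^{-|\xi|^2/2}$ vanishes on $B_\lambda$. Therefore, with $H^d$ the Sobolev space of order $d$,
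\[
\|\partial_i\partial_jh\|_{L^1}\leq C\|\xi_i\xi_j\hat h\|_{H^d}\leq Ce^{-\lambda^2/4}.
\]
Choosing $\lambda=2\sqrt{\log r}$ and using \eqref{eq:variance}, we get $\|u\|_{L^1}\leq C\sqrt{\log r}\,W$. Together with \eqref{eq:CS} and \eqref{eq:variance}, this proves \eqref{eq:MWI2}.

\emph{The lower bound.} In this part $\pi$ denotes the number. Let $R\geq4$ and $n=\lfloor\sqrt{R/\pi}\rfloor\geq\frac12\sqrt{R/\pi}$. In $\R^2\subset\R^d$ put $z_i=(\pi ni,\pi i)$ and $v=(\pi n,0)$, and define
\[
\mu=\frac1n\sum_{i=1}^n\delta_{z_i},\qquad\nu=\frac1{2n}\sum_{i=1}^n\big(\delta_{z_i+v}+\delta_{z_i-v}\big).
\]
Both measures are supported in a ball of radius $\frac\pi2(n^2+n)+\frac\pi2(n-1)\leq\pi n^2\leq R$. Send $z_i\pm v$ to $z_{i\pm1}$, which is at distance $\pi$, whenever $1\leq i\pm1\leq n$. Send the two remaining atoms $z_1-v$ and $z_n+v$ to $z_1$ and $z_n$. This shows that
\[
\W_1(\mu*\gamma,\nu*\gamma)\leq\W_1(\mu,\nu)\leq2\pi .
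\]
All coordinates except the first have the same second moment under $\mu*\gamma$ and $\nu*\gamma$. So every martingale coupling of these measures changes only the first coordinate. The function $f(x)=n\cos(x_1/n-x_2)$ is $1$-Lipschitz in that coordinate. It equals $n$ on $\supp\mu$ and $-n$ on $\supp\nu$, and $f*\gamma=e^{-(1+n^{-2})/2}f$. Hence
\[
\M_1(\mu*\gamma,\nu*\gamma)\geq\int f*\gamma\de(\mu-\nu)\geq\frac{2n}e\geq\frac{\sqrt R}{31}\cdot2\pi .\qedhere
\]
\end{proof}

\begin{remark}[Variations]\label{rem:variations}
In Theorem \ref{thm:stability} the approximating pairs cannot be replaced by arbitrary pairs converging to $(\mu*k,\nu*k)$. Let $(\mu,\nu)$ be the limit pair of \cite{BrJu22}: the measure $\mu$ is uniform on $\{1,2,3\}\times\{0\}$, and $\nu$ is obtained from it by a horizontal step $\pm1$. The pair $(\mu*k,\nu*k)$ has at least two martingale couplings, namely the random walk step and one that leaves the common mass at rest.

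Let $(X,Y)$ have either law, so that $X_2=Y_2$. Fix an increasing bijection $\phi:\R\to(0,1)$ and replace the second coordinate of both $X$ and $Y$ by
\[
\varepsilon\big(\lfloor X_2/\varepsilon\rfloor+\phi(X_1)\big).
\]
The result is a martingale coupling within distance $2\varepsilon$ of the original one. It is the only martingale coupling of its marginals, because every such coupling preserves the second coordinate, and this coordinate determines the starting point. Hence (S3) fails as $\varepsilon\to0$. In particular, Theorem \ref{thm:stability} cannot be obtained by showing that smoothed pairs are points of stability of \eqref{eq:MOT}.
\end{remark}

\begin{remark}
Our proof of Theorem \ref{thm:stability} gives no rate, and it uses that $k$ is positive everywhere. We do not know whether the theorem holds for the uniform density on a ball, nor whether the logarithm in \eqref{eq:MWI2} can be removed.
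\end{remark}

\end{document}
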